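\documentclass[11pt, oneside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Loss}{\mathrm{Loss}}

\title{A Note On Deterministic Maximization Of Many Submodular Functions With Bounded Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that attains the optimal ratio $1-\kappa_{f_i}/e-\varepsilon$ under a matroid constraint for $m$ monotone submodular functions $f_1,\dots,f_m$ simultaneously, each with its own curvature $\kappa_{f_i}$. It runs in polynomial time for all fixed $m$ and $\varepsilon$. For arbitrary $m$, it makes a nearly linear number of queries to each function, provided that single elements are worth an $O(\varepsilon^2/\log m)$ fraction of the target values.
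\end{abstract}

Let $E$ be a ground set of $n$ elements. We call $f:2^{E}\rightarrow\mathbb{R}$ \emph{submodular} if the marginal value $f(u\mid S)=f(S+u)-f(S)$ of an element $u\notin S$ can only decrease as $S$ grows, and \emph{monotone} if marginal values are never negative. The curvature $\kappa_f\in[0,1]$ of Conforti and Cornu\'ejols \cite{CC84} limits the extent of this decrease. It determines how well a monotone submodular function can be maximized over a matroid: Sviridenko, Vondr\'ak and Ward \cite{SVW17} gave randomized $(1-\kappa_f/e-\varepsilon)$-approximation algorithms, and proved that $1-\kappa_f/e$ cannot be improved by a constant with polynomially many value queries.

Buchbinder and Feldman \cite{BF24} obtained the ratio $1-1/e-\varepsilon$ deterministically. Li \cite{Li24} observed that their local search also yields a deterministic $(1-\kappa_f/e-\varepsilon)$-approximation (see also \cite[Appendix A]{BF24}), and Terao \cite{Ter26} recently reached $1-1/e-\varepsilon$ deterministically with nearly linearly many queries. These results concern a single function. When one independent set has to be good for $m$ functions, Chekuri, Vondr\'ak and Zenklusen \cite{CVZ10} achieve $1-1/e-\varepsilon$ for all of them if $m$ is constant. Their algorithm is randomized, and its guarantee does not depend on curvature. Udwani \cite{Udw18} obtained the same ratio deterministically for a cardinality constraint. As far as we know, no deterministic algorithm with this ratio was available for general matroids, even for $m=2$. Running a single-function algorithm on weighted sums does not settle the question. It produces a distribution over solutions, and the rounding of this distribution in \cite{Udw18} is randomized and loses a second factor of $1-1/e$.

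Our main result extends the theorem of \cite{Li24} to many functions with no loss in any of the ratios. Throughout, the objectives $f_1,\dots,f_m$ are monotone and submodular with $f_i(\emptyset)=0$, and $(E,\I)$ is a matroid of rank $r\geq1$. They are accessed through value and independence oracles. For $\varepsilon\in(0,1/2]$ we fix
\begin{align*}
\ell=\lceil 8/\varepsilon\rceil,\qquad \delta=1/\ell,\qquad k=1+\lceil \ell^{2}\ln m\rceil,\qquad \eta=\delta k.
\end{align*}

\begin{theorem}\label{thm:main}
There are deterministic algorithms with the following guarantees.
\begin{enumerate}
\item[(a)] For fixed $m$ and $\varepsilon$, the algorithm outputs in polynomial time a list of independent sets. For every $O\in\I$, the list contains a set $S$ with
\begin{align*}
f_i(S)\geq(1-\kappa_{f_i}/e-\varepsilon)\cdot f_i(O)\qquad\text{for all } i\in[m].
\end{align*}
\item[(b)] Let $m$ be arbitrary, and let targets $V_1,\dots,V_m>0$ be given. Suppose that some $O\in\I$ satisfies $f_i(O)\geq V_i$ and $f_i(u)\leq V_i/k$ for all $i\in[m]$ and $u\in O$. Then the algorithm finds $S\in\I$ with
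\begin{align*}
f_i(S)\geq(1-\kappa_{f_i}/e-\varepsilon)\cdot V_i\qquad\text{for all } i\in[m].
\end{align*}
It takes $2^{O(1/\varepsilon)}\mathrm{poly}(n,m)$ time and makes $2^{O(1/\varepsilon)}\,n\log(2r)\log(2m)$ queries to each oracle.
\item[(c)] For a single function $f$, with no target and no further assumption, the algorithm finds a $(1-\kappa_f/e-\varepsilon)$-approximate solution using $2^{O(1/\varepsilon)}\,n\log(2r)$ queries.
\end{enumerate}
\end{theorem}

For example, part (a) gives a deterministic $(1-\max_i\kappa_{f_i}/e-\varepsilon)$-approximation for maximizing $\min_i f_i$, which need not be submodular. Part (c) shows that the generality is free when $m=1$: it has the ratio of \cite{Li24} and a nearly linear query count as in \cite{Ter26}. The ratios are optimal, and the logarithmic dependence of $k$ on $m$ is necessary unless $\mathrm{P}=\mathrm{NP}$. We explain both facts at the end of the note.

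We build on several earlier ideas. The colored bases, the weights $\alpha_j$ and the argument of Lemma \ref{lem:levels} come from \cite{BF24}, which develops the non-oblivious local search of Filmus and Ward \cite{FW14}. Splitting off an additive function is due to \cite{SVW17}, and we form it from singleton values, as is also done in \cite{PA26}. Lemma \ref{lem:pass} is the protected local search of \cite{Ter26}, the enumeration in part (a) follows \cite{CVZ10}, and sums of exponentials are a classical tool of derandomization \cite{Rag88}.

The new ingredients are the potential in Definition \ref{def:potential} and its analysis in Lemma \ref{lem:key}. The potential of \cite{BF24} is a fixed linear combination of $\ell$ averages of $f$. We give each average of each function its own target, and penalize each shortfall exponentially. The effective weights of the averages then change with the solution, so the cancellation used in \cite{BF24} no longer applies directly. Convexity restores it, and leaves one term per function, which measures the value of the solution itself.

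We now set up the notation. Note that $f(u\mid S-u)=f(S+u)-f(S-u)$ whether or not $u\in S$, and that $f(u\mid S)=0$ for $u\in S$.

\begin{definition}[Curvature \cite{CC84}]
An objective $f$ has curvature at most $\kappa\in[0,1]$ if
\begin{align*}
f(u\mid S)\geq(1-\kappa)f(u)\qquad\text{for all } S\subseteq E \text{ and } u\notin S.
\end{align*}
The least such $\kappa$ is $\kappa_f$. It suffices to check $S=E-u$, so $2n+1$ queries determine $\kappa_f$.
\end{definition}

\begin{definition}[Colored matroid \cite{BF24}]
Let $E'=E\times[\ell]$, and call $(u,s)$ the copy of $u$ with color $s$. For $X\subseteq E'$ and $J\subseteq[\ell]$, let $\pi_J(X)$ be the set of elements that have a copy in $X$ with a color in $J$. A set $X$ belongs to $\I'$ if it contains at most one copy of each element and $\pi_{[\ell]}(X)\in\I$.
\end{definition}

The pair $(E',\I')$ is obtained by replacing each element with $\ell$ parallel copies, so it is a matroid of rank $r$.

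\begin{definition}[Levels]
Let $f$ have curvature at most $\kappa$, and put $g(S)=f(S)-(1-\kappa)\sum_{u\in S}f(u)$. For $0\leq j\leq\ell$ and $X\subseteq E'$, let $c_j=(1-\kappa)j/\ell$ and
\begin{align*}
W(X)=\sum_{(u,s)\in X}f(u),\qquad F_j(X)=\mathbb{E}_{|J|=j}\big[g(\pi_J(X))\big]+c_jW(X),
\end{align*}
where $J$ is a uniformly random $j$-element subset of $[\ell]$.
\end{definition}

The curvature bound makes $g$ monotone, and $g$ is submodular with $g(\emptyset)=0$. The marginal value of $(u,s)$ for the function $X\mapsto g(\pi_J(X))$ is $g(u\mid\pi_J(X))$ if $s\in J$, and is zero otherwise. Hence this function is monotone and submodular, and so are $W$ and all the $F_j$. The marginal value of $(u,s)$ for $W$ or $F_j$ is at most $f(u)$. Moreover $F_0=0$, and $F_\ell(X)=f(\pi_{[\ell]}(X))$ for $X\in\I'$. Once the singleton values are known, $2^\ell$ queries give all levels of a set exactly.

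\begin{definition}[Potential]\label{def:potential}
Given $f$, $\kappa$ and a target $v\in[0,1]$, let $a=v-5\delta$ and
\begin{align*}
b_j=c_j+\kappa\big(1-(1+\delta)^{-j}\big),\qquad \alpha_j=(1+\delta)^{j-\ell-1},\qquad \beta=\delta\sum_{j=1}^{\ell}\alpha_jc_j.
\end{align*}
The deficits of $X\subseteq E'$ are $d_j(X)=\eta\,(ab_j-F_j(X))$ for $0\leq j\leq\ell$, and $d_*(X)=\eta\,(a-W(X))$. The potential of $X$ is
\begin{align*}
\Psi_f(X)=\sum_{j=1}^{\ell}\frac{\alpha_j}{j}\,e^{d_j(X)}+\beta\,e^{d_*(X)}.
\end{align*}
\end{definition}

We have $0=b_0\leq b_1\leq\dots\leq b_\ell\leq1$, and in particular $d_0=0$. Direct substitution and the inequality $(1+\delta)^{\ell+1}\geq e$ give
\begin{align}
b_j-b_{j-1}&=\delta\big(1-\kappa+\kappa(1+\delta)^{-j}\big)=\delta\,(1-b_j+c_j),\label{eq:rec}\\
b_\ell&=1-\kappa(1+\delta)^{-\ell}\geq1-\kappa/e-\delta.\label{eq:top}
\end{align}
If $F$ is monotone and submodular, then $e^{-\eta F(X)}-e^{-\eta F(X+y)}=e^{-\eta F(X)}(1-e^{-\eta F(y\mid X)})$ is nonnegative and nonincreasing in $X$. Therefore $-\Psi_f$ is monotone and submodular.

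The first lemma bounds the gains and the losses of a single level. We prove it in the form that we need.

\begin{lemma}[adapted from \cite{BF24}]\label{lem:levels}
For all $O\subseteq E$, all $C,H\subseteq E'$ and all $j\in[\ell]$,
\begin{align}
\frac{1}{\ell}\sum_{y\in O\times[\ell]}F_j(y\mid H-y)&\geq\frac{j}{\ell}\big[f(O)-F_j(H)+c_jW(H)\big],\label{eq:levelgain}\\
\sum_{x\in C}F_j(x\mid C-x)&\leq j\big[F_j(C)-F_{j-1}(C)\big].\label{eq:levelloss}
\end{align}
Also, $\frac{1}{\ell}\sum_{y\in O\times[\ell]}W(y\mid H-y)\geq f(O)$ and $\sum_{x\in C}W(x\mid C-x)=W(C)$.
\end{lemma}

\begin{proof}
Let $y=(u,s)$. Whether or not $y\in H$, we have
\begin{align*}
F_j(y\mid H-y)\geq\mathbb{E}_{|J|=j}\big[\mathbf{1}_{s\in J}\cdot g(u\mid\pi_J(H))\big]+c_jf(u).
\end{align*}
Sum over $u\in O$, average over $s\in[\ell]$, and use $\sum_{u\in O}g(u\mid S)\geq g(O)-g(S)$. This shows that the left side of (\ref{eq:levelgain}) is at least
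\begin{align*}
\frac{j}{\ell}\Big[g(O)-\mathbb{E}_{|J|=j}\big[g(\pi_J(H))\big]+(1-\kappa)\sum_{u\in O}f(u)\Big],
\end{align*}
which equals the right side.

For (\ref{eq:levelloss}), fix $J$ and consider the function $X\mapsto g(\pi_J(X))$. Copies with a color outside $J$ have marginal value zero. For $s\in J$, submodularity bounds the sum of the marginal values at $C-x$ of the copies $x\in C$ with color $s$ by $g(\pi_J(C))-g(\pi_{J-s}(C))$. Summing over $s\in J$ and averaging over $J$ gives
\begin{align*}
j\Big(\mathbb{E}_{|J|=j}\big[g(\pi_J(C))\big]-\mathbb{E}_{|J|=j-1}\big[g(\pi_J(C))\big]\Big).
\end{align*}
The additive part of $F_j$ contributes $c_jW(C)=j(c_j-c_{j-1})W(C)$, and (\ref{eq:levelloss}) follows. The claims about $W$ hold because $W$ is additive and $\sum_{u\in O}f(u)\geq f(O)$.
\end{proof}

The next lemma is the main step. It measures gains and losses at two different sets, which is what the fast local search will require.

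\begin{lemma}\label{lem:key}
Suppose that $f(u)\leq1/k$ for all $u\in E$, and that $f(O)\geq v$. For $C\subseteq H\subseteq E'$, let
\begin{align*}
\Gain_f=\frac{1}{\ell}\sum_{y\in O\times[\ell]}\big[\Psi_f(H-y)-\Psi_f(H+y)\big],\qquad
\Loss_f=\sum_{x\in C}\big[\Psi_f(C-x)-\Psi_f(C)\big].
\end{align*}
Then
\begin{align*}
e^{-3\delta}\,\Gain_f-e^{-\delta}\,\Loss_f\geq e^{d_\ell(C)}-1+\eta\delta^2\,\Psi_f(C)-(\eta+1)\big[\Psi_f(C)-\Psi_f(H)\big].
\end{align*}
\end{lemma}

\begin{proof}
When no argument is shown, $F_j$, $W$, $d_j$ and $d_*$ are evaluated at $C$. All sums over $j$ range over $[\ell]$. Let $p_j=v-F_j+c_jW$, and note that $p_j\leq v\leq1$ because $g\geq0$. Define
\begin{align*}
P&=\sum_j\delta\alpha_je^{d_j}p_j+\beta e^{d_*}v, &
Q&=\sum_j\alpha_je^{d_j}(F_j-F_{j-1})+\beta e^{d_*}W,\\
R&=\sum_j\delta\alpha_je^{d_j}+\beta e^{d_*}, &
D&=\Psi_f(C)-\Psi_f(H).
\end{align*}
Then $P\leq R$, $R\geq\delta\,\Psi_f(C)$ and $D\geq0$.

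We first linearize the losses and the gains. Adding one copy to a set lowers each deficit by some $t\in[0,\eta/k]=[0,\delta]$. For such $t$ we have $e^t-1\leq e^{\delta}t$ and $1-e^{-t}\geq e^{-\delta}t$. The first inequality and Lemma \ref{lem:levels} give
\begin{align}\label{eq:loss}
e^{-\delta}\,\Loss_f\leq\eta Q.
\end{align}
Each deficit of $H-y$ is at least the corresponding deficit of $H$. So the second inequality and Lemma \ref{lem:levels} give
\begin{align}\label{eq:gainH}
e^{\delta}\,\Gain_f\geq\sum_j\delta\alpha_je^{d_j(H)}\,\eta\big[v-F_j(H)+c_jW(H)\big]+\beta e^{d_*(H)}\,\eta v.
\end{align}

Next we move from $H$ to $C$. Let $t_j=d_j-d_j(H)=\eta(F_j(H)-F_j)\geq0$. Since $W(H)\geq W$, $p_j\leq1$ and $e^{d_j(H)}t_j\leq e^{d_j}-e^{d_j(H)}$,
\begin{align*}
e^{d_j(H)}\,\eta\big[v-F_j(H)+c_jW(H)\big]\geq e^{d_j(H)}(\eta p_j-t_j)\geq\eta p_je^{d_j}-(\eta+1)\big(e^{d_j}-e^{d_j(H)}\big).
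\end{align*}
Similarly, $e^{d_*(H)}\eta v\geq\eta ve^{d_*}-\eta(e^{d_*}-e^{d_*(H)})$. As $\delta\alpha_j\leq\alpha_j/j$, substituting these bounds in (\ref{eq:gainH}) yields $e^{\delta}\,\Gain_f\geq\eta P-(\eta+1)D$. Multiplying by $e^{-4\delta}$ and using $(1-e^{-4\delta})P\leq4\delta R$, we get
\begin{align}\label{eq:gain}
e^{-3\delta}\,\Gain_f\geq\eta(P-4\delta R)-(\eta+1)D.
\end{align}
By (\ref{eq:loss}), (\ref{eq:gain}) and $R\geq\delta\,\Psi_f(C)$, it remains to show that
\begin{align}\label{eq:goal}
\eta\,(P-5\delta R-Q)\geq e^{d_\ell}-1.
\end{align}

Recall that $a=v-5\delta$, $F_j=ab_j-d_j/\eta$ and $W=a-d_*/\eta$. Hence
\begin{align}
\eta\,(P-5\delta R-Q)
&=\sum_j\alpha_je^{d_j}\,\eta\big[\delta(a-F_j+c_jW)-(F_j-F_{j-1})\big]+\beta e^{d_*}\,\eta(a-W)\notag\\
&=\sum_j\alpha_je^{d_j}\big[(d_j-d_{j-1})+\delta c_j(d_j-d_*)+\delta(1-c_j)d_j\big]+\beta e^{d_*}d_*,\label{eq:deficits}
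\end{align}
where the terms containing $a$ cancel by (\ref{eq:rec}). Convexity gives $e^{s}(s-t)\geq e^{s}-e^{t}$ for all real $s,t$. Apply this to each term of (\ref{eq:deficits}), with $t$ equal to $d_{j-1}$, $d_*$ or $0$; all the coefficients are nonnegative because $0\leq c_j\leq1$. Writing $z_j=e^{d_j}-1$ and $z_*=e^{d_*}-1$, we find that (\ref{eq:deficits}) is at least
\begin{align*}
\sum_j\alpha_j\big[(1+\delta)z_j-z_{j-1}-\delta c_jz_*\big]+\beta z_*
=\sum_j\big(\alpha_{j+1}z_j-\alpha_jz_{j-1}\big)=z_\ell.
\end{align*}
Here we used the definition of $\beta$, and then $\alpha_{\ell+1}=1$ and $z_0=0$. This proves (\ref{eq:goal}).
\end{proof}

To decrease the potential quickly, we use one phase of Terao's protected local search. It is analyzed in \cite{Ter26} for the potential of \cite{BF24}, so we include a proof for an arbitrary monotone submodular function.

\begin{lemma}[adapted from \cite{Ter26}]\label{lem:pass}
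Let $h:2^{E'}\rightarrow\mathbb{R}$ be monotone and submodular, and let $B$ be a base of $\I'$. Let $0<\xi\leq\Theta_0$, where $h(y\mid B-y)\leq\Theta_0$ for all $y\in E'$. With $O(n\ell^2\log(2r\Theta_0/\xi))$ evaluations of $h$ and independence queries, one can deterministically find a base $B'$, sets $C\subseteq B\subseteq H$ and a number $\Gamma\geq0$ such that
\begin{align}
h(B')-h(B)&\geq\delta\Gamma/4,\qquad\qquad h(H)-h(C)\leq2\Gamma,\label{eq:progress}\\
\sum_{y\in T}h(y\mid H-y)&\leq e^{2\delta}\Big(\sum_{x\in C}h(x\mid C-x)+\Gamma\Big)+\xi\qquad\text{for all } T\in\I'.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
Start with $A=\emptyset$, $C=H=B$ and $\Gamma=0$. The sets $A$ and $H$ will only grow, and $C$ will only shrink. At all times $H=A\cup B$, and $A\cup C$ is a base.

Let $\Theta_q=e^{-\delta q}\Theta_0$ for $0\leq q\leq L$, where $L$ is the first index with $\Theta_L\leq\xi/r$. At a threshold $\Theta$ we use two tests. A copy $y$ is declared \emph{heavy} if $h(y\mid H-y)\geq\Theta$, and not heavy if this value is below $e^{-\delta/4}\Theta$. A copy $x$ is declared \emph{costly} if $h(x\mid C-x)\geq e^{-3\delta/4}\Theta$, and not costly if this value is below $e^{-\delta}\Theta$. In the remaining cases either answer is allowed, so approximate values of $h$ suffice for the tests.

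For $\Theta=\Theta_0,\dots,\Theta_L$ in turn, scan all $y\in E'$. If $y$ is heavy, repeat the following steps as long as $y\notin A$ and $A+y\in\I'$.
\begin{enumerate}
\item If $y\in C$, let $x=y$. Otherwise, find $x\in C\setminus A$ such that $(A\cup C)-x+y\in\I'$.
\item If $x$ is costly, \emph{protect} it by adding it to $A$. Otherwise \emph{swap}: increase $\Gamma$ by $h(y\mid H-y)$, remove $x$ from $C$, and add $y$ to $A$ and to $H$.
\end{enumerate}
At the end, set $B'=A\cup C$.

To carry out Step 1 when $y\notin C$, order $C\setminus A$ arbitrarily, and find by binary search the shortest prefix whose union with $A+y$ is dependent. The last copy of this prefix lies on the unique circuit of $(A\cup C)+y$, so it can serve as $x$. Each repetition enlarges the independent set $A$, so there are at most $r$ repetitions overall. There are $O(\ell\log(2r\Theta_0/\xi))$ thresholds, and the query bound follows.

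The set $H$ changes only in a swap, which ends the repetitions for $y$. Thus $\gamma:=h(y\mid H-y)\geq e^{-\delta/4}\Theta$ in each repetition. If $y\in C$, then $h(y\mid C-y)\geq\gamma$ and $y$ is protected. So in a swap we have $y\notin A\cup C$, and $h(x\mid C-x)<e^{-3\delta/4}\Theta\leq e^{-\delta/2}\gamma$. By submodularity, the swap increases $h(A\cup C)$ by
\begin{align*}
h\big(y\mid(A\cup C)-x\big)-h\big(x\mid(A\cup C)-x\big)\geq\gamma-h(x\mid C-x)\geq(1-e^{-\delta/2})\gamma\geq\delta\gamma/4.
\end{align*}
It increases $h(H)$ by at most $\gamma$ and decreases $h(C)$ by at most $\gamma$. A protection changes none of $A\cup C$, $C$ and $H$. This proves (\ref{eq:progress}).

From now on, $A$, $C$ and $H$ denote the final sets. For $x\in A$, let $\theta(x)$ be the threshold at which $x$ entered $A$. A protected copy $x$ stays in $C$, and $h(x\mid C-x)$ can only grow as $C$ shrinks. A copy that entered by a swap added at least $e^{-\delta}$ times its threshold to $\Gamma$. Since $h$ is monotone,
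\begin{align}\label{eq:labels}
\sum_{x\in A}\theta(x)\leq e^{\delta}\Big(\sum_{x\in C}h(x\mid C-x)+\Gamma\Big).
\end{align}
Fix $T\in\I'$, and let $T_q=\{y\in T:h(y\mid H-y)\geq\Theta_q\}$ and $A_q=\{x\in A:\theta(x)\geq\Theta_q\}$. Every $y\in T_q$ was heavy when it was scanned at threshold $\Theta_q$, so it is spanned by $A_q$. Hence $|T_q|\leq|A_q|$. For $y\in T_L$, rounding $h(y\mid H-y)\leq\Theta_0$ down to a threshold loses a factor of at most $e^{\delta}$. With $\Theta_{L+1}=0$, we obtain
\begin{align*}
e^{-\delta}\sum_{y\in T_L}h(y\mid H-y)\leq\sum_{q=0}^{L}(\Theta_q-\Theta_{q+1})|T_q|\leq\sum_{q=0}^{L}(\Theta_q-\Theta_{q+1})|A_q|=\sum_{x\in A}\theta(x).
\end{align*}
The copies in $T\setminus T_L$ contribute at most $r\Theta_L\leq\xi$ to the left side of (\ref{eq:local}). Together with (\ref{eq:labels}), this proves (\ref{eq:local}).
\end{proof}

\begin{lemma}\label{lem:core}
For each $i\in[m]$, let $\kappa_i,v_i\in[0,1]$ be given, where $f_i$ has curvature at most $\kappa_i$. Suppose that $f_i(u)\leq1/k$ for all $i\in[m]$ and $u\in E$. There is a deterministic algorithm that always returns a set $S\in\I$ within the time and query bounds of Theorem \ref{thm:main}(b). If some $O\in\I$ satisfies $f_i(O)\geq v_i$ for all $i$, then
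\begin{align*}
f_i(S)\geq(1-\kappa_i/e)\,v_i-7\delta\qquad\text{for all } i\in[m].
\end{align*}
\end{lemma}

\begin{proof}
Apply Definition \ref{def:potential} to each triple $(f_i,\kappa_i,v_i)$, and mark the resulting quantities with a superscript $i$. Let $\Psi=\sum_i\Psi_{f_i}$. Call a base $B$ of $\I'$ \emph{good} if
\begin{align*}
\sum_{i=1}^{m}e^{d^{\,i}_\ell(B)}\leq m.
\end{align*}
The algorithm starts from an arbitrary base $B$. While $B$ is not good, it applies Lemma \ref{lem:pass} with
\begin{align*}
h=-\Psi,\qquad\Theta_0=\Psi(B),\qquad\xi=\delta^3\,\Psi(B)/2,
\end{align*}
and replaces $B$ by $B'$. It stops after at most $N=\lceil40\ell^4(\eta+2\ln(\ell+1))\rceil$ such phases, and returns $S=\pi_{[\ell]}(B)$. The choice of $\Theta_0$ is valid because $\Psi(B-y)-\Psi(B+y)\leq(e^{\delta}-1)\Psi(B+y)\leq\Psi(B)$.

We have $N=O(\ell^5\log(2m))$. A phase uses $O(n\ell^2\log(r\ell))$ independence queries and evaluations of $\Psi$, and an evaluation uses $2^\ell$ queries to each $f_i$. All deficits are at most $\eta$, and $\alpha_j,\beta^i\leq1$ and $\alpha_\ell/\ell=1/(\ell+1)$. Therefore
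\begin{align}\label{eq:range}
\Psi(X)\leq m(\ell+1)e^{\eta}\ \text{ for all } X\subseteq E',\qquad \Psi(B)>\frac{m}{\ell+1}\ \text{ if } B \text{ is not good}.
\end{align}
In particular, all thresholds are at least $1/\mathrm{poly}(r,\ell)$, and polynomially many bits of each exponential suffice for the tests in Lemma \ref{lem:pass}. Goodness can also be tested approximately: the algorithm must stop at a good base, and we allow it to stop whenever the sum above is at most $e^{\delta^2}m$. This gives the time and query bounds.

Now suppose that $O$ exists, and consider a phase. Its starting base $B$ is not good. The sets $O\times\{s\}$ belong to $\I'$. Averaging (\ref{eq:local}) over these $\ell$ sets and multiplying by $e^{-3\delta}$ gives
\begin{align*}
\sum_{i=1}^{m}\big(e^{-3\delta}\,\Gain_{f_i}-e^{-\delta}\,\Loss_{f_i}\big)\leq\Gamma+\xi.
\end{align*}
By (\ref{eq:progress}) we have $\Psi(C)-\Psi(H)\leq2\Gamma$. Summing Lemma \ref{lem:key} over $i$ therefore yields
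\begin{align*}
\sum_{i=1}^{m}\big(e^{d^{\,i}_\ell(C)}-1\big)+\eta\delta^2\,\Psi(C)\leq(2\eta+3)\Gamma+\xi.
\end{align*}
Since $C\subseteq B$ and $B$ is not good, the first sum is positive and $\Psi(C)\geq\Psi(B)$. Since $\eta\geq\delta$, we also have $\xi\leq\eta\delta^2\Psi(B)/2$ and $\eta/(2\eta+3)\geq\delta/5$. It follows that $\Gamma\geq\delta^3\Psi(B)/10$, and (\ref{eq:progress}) gives
\begin{align*}
\Psi(B')\leq(1-\delta^4/40)\,\Psi(B).
\end{align*}
By (\ref{eq:range}), after $N$ phases the potential is at most $m/(\ell+1)$, and then the base is good. So in every case the final base satisfies $d^{\,i}_\ell(B)\leq\delta^2+\ln m\leq\delta\eta$ for all $i$. Using (\ref{eq:top}), we conclude that
\[
f_i(S)=F^{\,i}_\ell(B)\geq(v_i-5\delta)\,b^{\,i}_\ell-\delta\geq(1-\kappa_i/e)\,v_i-7\delta.\qedhere
\]
\end{proof}

Theorem \ref{thm:main} follows from Lemma \ref{lem:core} by scaling and guessing. Below we apply the lemma to minors of the matroid. If a minor has rank zero, the lemma holds trivially with $S=\emptyset$.

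\begin{proof}[Proof of Theorem \ref{thm:main}]
In all parts we first compute $\kappa_i=\kappa_{f_i}$. These numbers remain valid upper bounds after scaling the functions or deleting elements. Recall that $8\delta\leq\varepsilon$.

For part (b), delete every element $u$ with $f_i(u)>V_i/k$ for some $i$. No element of $O$ is deleted. Now apply Lemma \ref{lem:core} to the functions $f_i/V_i$ with $v_i=1$.

For part (a), fix $O\in\I$. We guess the indices $i$ with $f_i(O)=0$. Nothing has to be proved for them, so in Lemma \ref{lem:core} we give them the zero function and the target zero. For every other $i$ we guess a number $U_i$ with $U_i\leq f_i(O)\leq(1+\delta)U_i$. As $f_i(O)$ lies between $\max_{u\in O}f_i(u)$ and $n$ times this value, we can take $U_i=(1+\delta)^qf_i(u)$ for some $u\in E$ and some integer $0\leq q\leq\log_{1+\delta}n$.

Starting from $Z=\emptyset$, keep adding to $Z$ an element $u\in O$ with $f_i(u\mid Z)>U_i/k$ for some $i$, until none is left. Since $f_i(Z)\leq f_i(O)\leq2U_i$, each index causes at most $2k$ additions. Thus $|Z|\leq2mk$, and we guess $Z$ as well. Contract $Z$, delete every $u$ with $f_i(u\mid Z)>U_i/k$ for some $i$, and set
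\begin{align*}
f'_i(X)=\frac{f_i(X\cup Z)-f_i(Z)}{U_i},\qquad v_i=\max\Big\{0,\;1-\frac{f_i(Z)}{U_i}\Big\}.
\end{align*}
The function $f'_i$ has curvature at most $\kappa_i$, because $f_i(u\mid X\cup Z)\geq(1-\kappa_i)f_i(u)\geq(1-\kappa_i)f_i(u\mid Z)$ for $u\notin X\cup Z$. The set $O\setminus Z$ is independent in the resulting minor, and $f'_i(O\setminus Z)\geq v_i$. Hence Lemma \ref{lem:core} returns a set $X$ such that $S=X\cup Z$ belongs to $\I$ and
\begin{align*}
f_i(S)\geq f_i(Z)+\big[(1-\kappa_i/e)v_i-7\delta\big]U_i\geq(1-\kappa_i/e-7\delta)\,U_i\geq(1-\kappa_i/e-8\delta)\,f_i(O).
\end{align*}
The algorithm lists the sets obtained from all guesses with $Z\in\I$. There are $(n\ell)^{O(mk)}$ guesses, and they do not depend on $O$.

For part (c) we have $k=1$. Delete the loops and let $\mathrm{OPT}$ be an optimal solution; we may assume $f(\mathrm{OPT})>0$. A $1/3$-approximate solution $S_0$ can be found deterministically with $O(n\log(2r))$ queries (\cite{BFS17}, see \cite[Lemma 2.3]{BF24}). Let $V_0=\max\{f(S_0),\max_uf(u)\}$, so that $V_0\leq f(\mathrm{OPT})\leq3V_0$. For each of the $O(\ell)$ values $V=(1+\delta)^qV_0\leq3V_0$ with integer $q\geq0$, apply Lemma \ref{lem:core} to $f/V$ with target $1$, and return the best set found. One of these values satisfies $V\leq f(\mathrm{OPT})\leq(1+\delta)V$, and it gives the ratio $1-\kappa_f/e-8\delta$.
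\end{proof}

\paragraph{Allowing large elements.} The condition on $O$ in part (b) can be replaced by the condition that $f_i(O\setminus X)\geq V_i$ for all $i$ and all $X$ with $|X|<k$. The running time remains $2^{O(1/\varepsilon)}\mathrm{poly}(n,m)$, but we no longer claim a nearly linear number of queries. To see this, apply part (b) to the standard convolutions
\begin{align*}
\hat f_i(S)=\min_{Y\subseteq S}\Big\{f_i(Y)+\frac{V_i}{k}\,|S\setminus Y|\Big\}.
\end{align*}
They can be evaluated in deterministic polynomial time by submodular minimization \cite{Sch00}. Taking the union and the intersection of two minimizers shows that $\hat f_i$ is submodular. We have $\hat f_i\leq f_i$ and $\hat f_i(u)=\min\{f_i(u),V_i/k\}$, and the new condition gives $\hat f_i(O)\geq V_i$. For $u\notin S$, considering whether a minimizer for $S+u$ contains $u$ gives $\hat f_i(u\mid S)\geq\min\{(1-\kappa_{f_i})f_i(u),V_i/k\}\geq(1-\kappa_{f_i})\hat f_i(u)$. So $\hat f_i$ is monotone and has curvature at most $\kappa_{f_i}$.

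\paragraph{Optimality.} By the lower bound of \cite{SVW17}, the factor $1-\kappa_{f_i}/e$ cannot be increased by a constant with polynomially many value queries, even for $m=1$. For fixed $\varepsilon$, the order $k=O(\log m)$ in part (b) is also best possible. Take a set cover instance on $m$ points that has a cover of size $p$. Let $E$ contain $k'$ copies of each set, and use the uniform matroid of rank $k'p$. Let $f_i(S)$ be the number of members of $S$ that contain point $i$, and let $V_i=k'$. These functions are additive, and the hypothesis of part (b) holds with $k'$ in place of $k$. Any independent set on which all the $f_i$ are positive gives a cover of size at most $k'p$. For every constant $\zeta>0$, approximating set cover within $(1-\zeta)\ln m$ is NP-hard \cite{DS14}. Hence, unless $\mathrm{P}=\mathrm{NP}$, no positive ratio can be guaranteed in deterministic polynomial time if $k$ is replaced by $k'=\lfloor(1-\zeta)\ln m\rfloor$.

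\end{document}
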